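# Fixed-Gain Time-Delay Control with Position and Velocity Barriers Can Chatter at Every Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time-delay estimation (TDE) has recently been combined with separate logarithmic barriers on the position and velocity errors of a robot. We ask whether a short delay makes the estimate eventually accurate from every admissible initial condition. For the continuous-time, fixed-gain loop the answer is no. We give a two-joint robot with constant inertia and no disturbance that satisfies the standard TDE condition. If its position gain is small relative to the squared velocity bound, then for every delay it has periodic motions with arbitrarily large frequency, mean torque and mean estimation error. All of them obey the constraints. Conversely, for smooth inertia, Lipschitz forces and compatible constraints, the standard condition gives ultimate errors of the order of the delay, for short delays and all initial data, in three cases: the robot has one joint, the position gain exceeds an explicit threshold, or the position barrier has exponent greater than one.

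## I. Introduction

Artificial time-delay control cancels unknown robot dynamics using the torque and acceleration measured a time $L$ earlier [1], [2]. Its standard design condition is $\|I-M^{-1}\bar M\|<1$, where $M$ is the inertia and $\bar M$ is a constant substitute. The classical analysis lets $L\to0$. Later work gave sufficient conditions for finite delays [3], [4], and simulations in [3] show the classical condition failing at a small given delay. Windup under actuator saturation is also known [5].

Gupta et al. [6] combine TDE with barrier Lyapunov feedback [7] on both position and velocity, and add an adaptive switching term. They recommend the shortest available delay in order to reduce the TDE error. However, the constants in their error bound are increments of closed-loop signals, including the TDE error itself. Since the barrier gains are unbounded, it is unclear whether these increments are uniformly small.

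Related results do not settle this point. Paul and Jagtap [8] obtain an admissible delay for a funnel controller with a delayed velocity estimate. They use one barrier, no acceleration feedback, and a delay bound that depends on the initial margin. Zhao, Zhu and Guo [9] separate one joint from several joints for global PID regulation, without delays or constraints.

This paper shows that the two barriers and the estimator can sustain each other's impulses, and gives conditions that prevent it. The contributions are:

- **Chattering at every delay:** For an explicit family of two-joint robots with a small position gain, the worst-case ultimate TDE error of the fixed-gain loop is infinite for every $L>0$. For small $L$, an open set of states near the position bounds produces permanent chatter, even when the estimator starts at zero. Its mean torque is at least of order $1/L$.
- **Global accuracy:** Under Assumptions 1 and 2 below, a steeper position barrier or an explicit gain condition gives ultimate errors $O(L)$ for small $L$. Neither the admissible delay nor the error constant depends on the initial data.
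- **Minimal dimension:** The same accuracy holds for one joint with any gain, so the counterexample has the least possible dimension.

I know of no earlier result of either kind for this loop. Section II states the problem. Section III analyses a single collision with a position barrier, and Section IV builds the chattering motions. Section V proves global accuracy, and Section VI concludes.

Throughout, $(\cdot)_L$ denotes delay by $L$, $\|y\|_A^2=y^TAy$, and $\mathbf 1=(1,1)$. The coordinate vectors of $\mathbb R^2$ are $\mathbf n_1,\mathbf n_2$. Positive constants $c,C$ may change between lines. Upper limits are essential upper limits.

## II. System and Problem Formulation

Consider the robot
$$M(q)\ddot q+H(q,\dot q,t)=\tau,\qquad q\in\mathbb R^n. \tag{1}$$
The error $e=q-q^d$ must satisfy $|e_i|<k_{pi}(t)$ and $|\dot e_i|<k_{vi}(t)$. As in [6], each bound has the form $\bar k+(k_0-\bar k)\exp(-\alpha t)$, with $k_0\ge\bar k>0$ and $\alpha>0$.

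**Assumption 1.** $M$ is symmetric and $C^1$, with $\psi_1I\le M\le\psi_2I$ and $\psi_1>0$. The force $H$ is bounded and Lipschitz on $\mathcal B\times[0,\infty)$ for every bounded set $\mathcal B$. The reference and its first three derivatives are bounded. The constraints are compatible: $|\dot k_{pi}|<k_{vi}$.

For $\bar M=\operatorname{diag}\{\bar m_i\}>0$, $\kappa>0$ and $r\ge1$, the controller is
$$\tau=\bar Mu+\hat N,\qquad \hat N=\tau_L-\bar M\ddot q_L,\qquad u=\ddot q^d-P-Q-\Delta u, \tag{2}$$
$$P_i=\frac{\kappa e_i}{(k_{pi}^2-e_i^2)^r},\qquad Q_i=\frac{\dot e_i}{k_{vi}^2-\dot e_i^2}.$$
The design in [6] has $\kappa=r=1$ and an adaptive $\Delta u$. **Unless stated otherwise, $\Delta u=0$.** Admissible initial data consist of a state strictly inside the constraints and a bounded measurable $\hat N$ on $[0,L)$.

**Assumption 2.** $\eta_0:=\sup_q\|I-M^{-1}(q)\bar M\|<1$.

The TDE error is $\sigma=\ddot q-u$, so that $\ddot e=-P-Q+\sigma$.

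**Problem:** Decide whether
$$\Sigma(L)=\sup_{\text{admissible data}}\ \limsup_{t\to\infty}\|\sigma(t)\|$$
tends to zero with $L$.

We first check that solutions never reach the constraints. Write
$$z_i=\frac{e_i}{k_{pi}},\qquad \Psi_i=\frac12\log\frac{k_{vi}^2}{k_{vi}^2-\dot e_i^2}.$$
Then $0\le\Psi_i\le C|Q_i|$ and $\dot\Psi_i=Q_i\ddot e_i+O(|Q_i|)$.

**Lemma 1.** Under Assumption 1, admissible data determine a unique global solution, which satisfies the constraints and has locally bounded acceleration. Existence, uniqueness and the constraints also hold for a square-integrable initial $\hat N$ and a bounded measurable $\Delta u(t)$.

*Proof.* On each delay interval, $M\ddot e=-\bar M(P+Q)+f$, where $\|f\|\le C+\|\hat N\|$ and $\hat N$ is already known. Put $y_i=k_{pi}\dot z_i=\dot e_i-z_i\dot k_{pi}$ and $U_i=\int_0^{e_i}P_i\,de_i$. Then $\dot U_i=y_iP_i+O(U_i)$, and compatibility gives $y_iQ_i\ge-C$.

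Inside the constraints, $y$, $\dot M$ and $\dot y-\ddot e$ are bounded. Hence $S=\frac12y^TMy+\sum\bar m_iU_i$ satisfies $\dot S\le C(1+S+\|f\|)$. Since $U_i\to\infty$ at the position bounds, $P$ stays bounded. It follows that
$$\frac{d}{dt}\sum\bar m_i\Psi_i\le-c\|Q\|^2+C(1+\|f\|)\|Q\|\le C(1+\|f\|^2).$$
Thus $Q$ stays bounded too, and the solution crosses the interval. The next $\hat N$ is square-integrable, and is bounded if the present one is. ∎

## III. Collisions Near a Corner of the Constraints

In Sections III and IV, take $n=2$, $H=0$, $q^d=0$, $\bar M=I$ and $r=1$. Both joints have the same constant bounds $k_p,k_v$. Let
$$M=\begin{pmatrix}1-\epsilon&-b\\-b&8\end{pmatrix},\qquad b=1+8\epsilon,\qquad \kappa\le\epsilon^5k_v^2, \tag{3}$$
where $\epsilon>0$ is small. Then
$$E:=I-M^{-1}=\frac17\begin{pmatrix}-1&-1\\-1&6\end{pmatrix}+O(\epsilon).$$
The eigenvalues of $E$ are $(5\pm\sqrt{53})/14+O(\epsilon)$, so $\|E\|<0.9$ and Assumption 2 holds.

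The mechanism is as follows. When one joint rebounds from its position barrier, inertial coupling pushes the other joint against its velocity barrier. That barrier answers with an impulse. The estimator then turns this impulse into a reversal of the second joint, which runs into its own position barrier.

### A. Rescaled dynamics

Denote the delay by $\theta$ for now, and set $e(t)=-k_p\mathbf 1+\theta k_vx(t/\theta)$. In the new time put $v=\dot x\in(-1,1)^2$, $v^-(t)=v(t-1)$, and
$$\pi=Mv-(M-I)v^-,\quad\text{equivalently}\quad v-\pi=E(v^--\pi). \tag{4}$$
Equations (1)–(2) become $\dot\pi=\theta u/k_v$, that is,
$$\dot\pi_k=\frac{g}{x_k}-\frac{\theta}{k_v^2}\frac{v_k}{1-v_k^2}+\theta\omega_k,\qquad g=\frac{\kappa}{2k_v^2}\le\epsilon^5. \tag{5}$$
Here $\omega$ contains the opposite position barrier and any $\Delta u$ with $\|\Delta u\|\le1$. It is bounded independently of $\theta$ while $e_1,e_2\le0$.

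The initial estimate is encoded by a history $\phi=v|_{[-1,0]}\in H^1$. A constant history means that $\hat N=0$ initially.

We fix $\epsilon$ first, then $\kappa,k_p,k_v$, and finally take $\theta$ sufficiently small. All $O(\cdot)$ constants in Sections III and IV are absolute.

### B. Ideal collisions

Define
$$w^1=(-1+2\epsilon,\ 1-2\epsilon),\qquad w^2=(1-8\epsilon,\ -1+4\epsilon).$$
Let $i$ be the colliding joint, $j$ the other joint, and $w$ the incoming velocity. There are two cases, each with a tolerance $\delta$:

- **Case A:** $i=1$, $w=w^1$, $\delta=\epsilon^{3/2}$.
- **Case B:** $i=2$, $w=w^2+O(\epsilon^{3/2})$, $\delta=\epsilon^2$.

We first replace the velocity barrier by a hard constraint, as in Moreau's sweeping process [10]. Let the impulse $\bar p$ be absolutely continuous and nondecreasing, with $\bar p(0)=0$, and constant after time 1. An *ideal motion* is a path $\bar v$ in $[-1,1]^2$, equal to $w$ on $[-1,0]$, such that
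$$\bar\pi:=M\bar v-(M-I)\bar v^-=w+\bar p\,\mathbf n_i+\bar\ell. \tag{6}$$
Here $\bar\ell$ is absolutely continuous and $\bar\ell(0)=0$. Each $\bar\ell_k$ increases only where $\bar v_k=-1$ and decreases only where $\bar v_k=1$.

On $[0,1]$ an ideal motion is $\bar v=\Gamma(\bar p)$, for the following polygonal path $\Gamma$ starting at $w$. Its first leg has derivative $M^{-1}\mathbf n_i$, until $\Gamma_j=1$. Its second leg has derivative $\mathbf n_i/M_{ii}$, until $\Gamma_i=1$. It is constant afterwards. On the second leg $d\bar\ell_j=-b\,d\bar p/M_{ii}$, which has the required sign.

The convex function $G(p)=\int_0^p\Gamma_i$ has one positive zero $p^*$. On the first leg, $dp=(M_{ii}-b^2/M_{jj})\,d\Gamma_i$, and $\Gamma_i$ grows by $h=(1-w_j)M_{jj}/b$. On the second leg, $dp=M_{ii}\,d\Gamma_i$. So the outgoing speed $y=\Gamma_i(p^*)$ satisfies
$$\frac{M_{ii}}2(y^2-w_i^2)=\frac{b^2}{M_{jj}}\int_{w_i}^{w_i+h}s\,ds,$$
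which gives
$$y=|w_i|-\frac{1-w_j}{M_{ii}}+O(\epsilon^2). \tag{7}$$

**Lemma 2.** If $\bar p(1)=p^*$, this ideal motion extends to all $t\ge0$ with the following properties.

1. $\bar v_i\ge2/3$ for $t\ge1$.
2. For $t\ge4$, $\bar\pi$ is a constant $w^j+O(\epsilon^2)$, and $\bar v$ is at distance at least $\epsilon/4$ from the boundary of the square.
3. $\int_0^4\mathbf 1^T\bar\pi\,dt$ is $O(\epsilon)$ in Case A and $16+O(\epsilon)$ in Case B.

*Proof.* Directions below are given up to positive factors and errors $O(\epsilon)$. Call the motion *free* when $\bar\pi$ is constant, so that $\dot{\bar v}=E\dot{\bar v}^-$. A motion that remains free converges to $\bar\pi$.

The cone $\mathcal C$ spanned by $(0,-1)$ and $(1,-2)$ is invariant under $E$. Indeed, these vectors map to the interior directions $(1,-6)$ and $(1,-13)$. Along directions in $\mathcal C$, $\bar v_1$ is nondecreasing and $\bar v_2$ is nonincreasing.

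*Case A.* By (7), $y=1-4\epsilon+O(\epsilon^2)$. Therefore
$$\bar\pi(1)=w^1+M(2-6\epsilon,\ 2\epsilon)+O(\epsilon^2)=w^2+O(\epsilon^2).$$
Continue freely. Under $E$, the directions of the two legs evolve as
$$(8,1)\to(-9,-2)\to(11,-3)\to(-8,-29)\to(37,-166),$$
$$(1,0)\to(-1,-1)\to(2,-5)\to(3,-32).$$
The first leg has length $O(\epsilon)$. On $[1,2]$ both coordinates decrease, to $(5/7,5/7)+O(\epsilon)$. The next two displacements are $\frac2{49}(2,-5)$ and $\frac2{343}(3,-32)$, up to $O(\epsilon)$.

From time 4 on, all directions lie in $\mathcal C$. Each coordinate therefore moves monotonically to its limit in $w^2+O(\epsilon^2)$. So the free continuation stays in the square and satisfies 1 and 2.

On $[0,1]$ we have $\bar\pi=w+M(\bar v-w)$ and $\bar v_2-w_2=O(\epsilon)$. Since $\mathbf 1^TM=(0,7)+O(\epsilon)$, property 3 follows.

*Case B.* Now $y=1-5\epsilon+o(\epsilon)$, and the first leg has displacement $(8\epsilon,8\epsilon)+o(\epsilon)$. Put $f=(M-I)\dot{\bar v}^-$. For $t>1$, equation (6) allows two kinds of contact:

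- sliding on the side $\bar v_2=1$ with $\dot{\bar v}_1=f_1/M_{11}$, provided $f_2+bf_1/M_{11}\ge0$;
- resting at the vertex $(-1,1)$, provided $f_1\le0\le f_2$.

On $[1,2]$ the motion starts freely in direction $(-2,5)$. The delayed first leg would raise $\bar v_2$ by $40\epsilon/7+o(\epsilon)>1-y$, so the top side is reached. Afterwards $f$ has direction $(-1,6)$ or $(-1,7)$, and the motion slides left. If nothing stopped it, the first row of (6) would give
$$(1-\epsilon)(\bar v_1(2)-1)=b(1-y)-\epsilon(1-w_1)-b(y-w_2)=-2-2\epsilon+o(\epsilon).$$
This would imply $\bar v_1(2)<-1$. Hence the motion reaches $(-1,1)$ and rests there, after a slide of length $2+O(\epsilon)$.

On $[2,3]$, the delayed free piece gives $f$ the direction $(-5,37)$, so the motion remains at the vertex. The delayed slide gives $f$ exactly parallel to $(\epsilon,b)$, so the motion slides right by $h'=2\epsilon+O(\epsilon^2)$. Thus
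$$\bar\pi(3)=(-1,1)+h'M\mathbf n_1=w^1+O(\epsilon^2).$$
Continue freely. On $[3,4]$ the path is a segment ending at $(-1+6h'/7,\ 1-h'/7)+O(\epsilon^2)$. All later directions lie in $\mathcal C$. This proves 1 and 2.

Finally, $\mathbf 1^T\bar\pi=\mathbf 1^T\bar v^-+7(\bar v_2-\bar v_2^-)+O(\epsilon)$. The second term has integral $14+O(\epsilon)$ over $[0,4]$. For $t\in[0,1]$, up to $O(\epsilon)$,
$$\bar v(t)=(1,\bar v_2(t)),\qquad \bar v(t+1)=(-\bar v_2(t),1).$$
On $[-1,0]$ and $[2,3]$ we have $\mathbf 1^T\bar v=O(\epsilon)$. So the first term has integral $2+O(\epsilon)$, which proves 3. ∎

### C. Collisions of the actual loop

**Lemma 3.** In either case, suppose that $x_i(0)=1/4$, $x_j(0)\in[2/\epsilon,6/\epsilon]$, and $\|v-w\|\le\delta$ on $[-1,0]$. Then $x_j$ first reaches $1/4$ at a time $T'=x_j(0)+O(1)$, and $x_i(T')=x_j(0)+O(1)$. Moreover:

1. On $[0,T']$, $v=\bar v+O(\delta)$ and $\pi=\bar\pi+O(\delta)$ for an ideal motion from Lemma 2.
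2. On $[T'-1,T']$, $v$ is within $\epsilon^2$ of a constant $w^j+O(\delta)$.
3. On $[0,T']$, $x_1$ and $x_2$ have a positive lower bound depending only on $g$.

*Proof.* Let $p(t)=\int_0^{\min(t,1)}g/x_i\,ds$. Let $\ell_k$ be the integral of the velocity-barrier term in (5) over the times at which $|v_k|>1-\sqrt\theta$. At other times that term is at most $\sqrt\theta/k_v^2$ in size. Write
$$\pi=\pi(0)+p\,\mathbf n_i+\ell+R,\qquad \pi(0)=w+O(\delta).$$
Stop when $x_j=1/4$, or $t=7/\epsilon$, or $x_i\le1/8$ with $t\ge1$. Until then, $R$ has total variation at most $\epsilon^3$.

*Comparison.* For any ideal motion and any $t\le4$ up to the stopping time, we claim that
$$\|v(t)-\bar v(t)\|\le C\big(\delta+\sup|p-\bar p|\big). \tag{8}$$
This is a Lipschitz estimate of the kind known for Skorokhod problems [11]. To prove it, put $B=M^{-1}$ and $d=\ell-\bar\ell$. Then $v-\bar v=Z+Bd$, where
$$Z=E(v^--\bar v^-)+O(\delta+\sup|p-\bar p|).$$
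Take suprema over $[0,t]$. Whenever
$$B_{11}d_1>\sup|Z_1|+B_{12}\sup|d_2|+\sqrt\theta,$$
we have $v_1>\bar v_1+\sqrt\theta$. Then $\ell_1$ cannot increase and $\bar\ell_1$ cannot decrease, so $\dot d_1\le0$. The opposite sign is symmetric, and hence
$$B_{11}\sup|d_1|\le\sup|Z_1|+B_{12}\sup|d_2|+\sqrt\theta.$$
The same holds with the indices exchanged. Since $\det B=1/7+O(\epsilon)$, we get $\sup\|d\|\le C(\sup\|Z\|+\sqrt\theta)$. Induction over four unit intervals proves (8).

*Size of the impulse.* Apply (8) on $[0,1]$ with $\bar p=p$. Since $\dot x_i=v_i$,
$$g\log(4x_i(t))=\int_0^tv_i\,dp=G(p(t))+O(\delta p(t)). \tag{9}$$
The left side is at most $g\log5$. Also $p^*=2M_{ii}+O(\epsilon)$, and $G'\ge1/2$ beyond $p^*$. Hence $p(1)\le p^*+O(\delta)$. Equation (9) now gives $x_i\ge\frac14\exp(-C/g)$ on $[0,1]$.

Because $p(1)\le C$, some $t_*\in[1/2,3/4]$ has $x_i(t_*)\ge g^2$. By (9), $G(p(t_*))=O(\delta)$. Thus $p(t_*)$ is within $O(\delta)$ of $0$ or of $p^*$. The first alternative would give $v_i\le-3/4$ on $[0,1/2]$, and so $x_i(1/2)<0$. Therefore $p=p^*+O(\delta)$ on $[3/4,1]$. There $v_i\ge2/3$, so $x_i(1)>1/8$.

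*Flight.* Apply Lemma 2 and (8) with $\bar p=p\,p^*/p(1)$. This gives $v=\bar v+O(\delta)$ on $[0,4]$. No stop occurs there, because $v_i>0$ after time 1.

After time 4, and while both $|v_k|\le1-\sqrt\theta$, we have $\pi=\pi(4)+O(\epsilon^3)$. Iterating (4) yields
$$v=\bar v+O(\delta),\qquad v(t)=\pi(4)+O(0.9^t+\epsilon^3). \tag{10}$$
The first estimate keeps $v$ at distance at least $\epsilon/5$ from the boundary and keeps $v_i>0$. So (10) holds until the stopping time.

Since $\pi(4)=w^j+O(\delta)$, the second estimate gives $v=\mathbf n_i-\mathbf n_j+O(\epsilon+0.9^t)$. Integration shows that the stop is caused by $x_j=1/4$, with $T'$ and $x_i(T')$ as stated. Property 2 follows from (10), because $T'\ge1/\epsilon$. ∎

## IV. Closed-Loop Chattering

**Theorem 1.** Fix a sufficiently small $\epsilon>0$ and any positive $\kappa,k_p,k_v$ with $\kappa\le\epsilon^5k_v^2$. The robot of Section III satisfies Assumptions 1 and 2, and the following hold.

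(a) For every $L>0$ and every sufficiently large integer $m$, the loop has an admissible periodic solution with period at most $L/m$. The means of $\|\tau\|$ and $\|\sigma\|$ on it are at least $14k_vm/L$. In particular,
$$\Sigma(L)=\infty\quad\text{for every }L>0.$$

(b) For every sufficiently small $L$, there is a nonempty open set of initial states with the following property. Starting with $\hat N=0$ on $[0,L)$, the error $e$ remains within $Ck_vL/\epsilon$ of $-k_p\mathbf 1$ for all time. The lower long-run means of $\|\tau\|$ and $\|\sigma\|$ are at least $\epsilon k_v/L$. This remains true for every measurable $\Delta u$ with $\|\Delta u\|\le1$.

*Proof.* *Return map.* Consider data with
$$x(0)=(1/4,X),\qquad X\in[3/\epsilon,5/\epsilon],\qquad \sup\|\phi-w^1\|\le\epsilon^{3/2}. \tag{11}$$
Apply Lemma 3 in Case A and then in Case B. At a time $T=2X+O(1)\in[5/\epsilon,11/\epsilon]$ we obtain $x(T)=(1/4,X')$. The new history is $\phi'=w^1+O(\epsilon^2)$.

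By (4),
$$\int_0^T(\pi-v)\,dt=(M-I)\int_{-1}^0(\phi'-\phi)\,dt=O(\epsilon^{3/2}).$$
Also $\mathbf 1^Tw^2=-4\epsilon$ and $\mathbf 1^Tw^1=0$. Lemmas 2 and 3 therefore give
$$X'=X+\int_0^T\mathbf 1^Tv\,dt=(1-4\epsilon)X+16+O(\epsilon^{1/2}). \tag{12}$$
Hence the new data satisfy (11), and the cycle repeats forever.

*Effort per cycle.* During the first unit of time of Case B, $v$ changes by $(0,2)+O(\epsilon)$, while $v^-$ changes by $O(\epsilon^2)$. In physical time, $\tau\,dt=k_vM\,dv$ and $\sigma\,dt=k_v\,d(v-\pi)$. Their integrals over that interval are $k_v(-2,16)$ and $k_v(2,-14)$, up to $O(\epsilon k_v)$. Thus each cycle satisfies
$$\int\|\tau\|\,dt\ge14k_v,\qquad\int\|\sigma\|\,dt\ge14k_v. \tag{13}$$

*Proof of (b).* Take $\theta=L$. A cycle lasts at most $11L/\epsilon$, and $x=O(1/\epsilon)$ throughout. This gives the stated bounds for data in (11).

Now start with a constant history close to $w^1$, with $x_2$ close to $4/\epsilon$, and with $x_1$ slightly above $1/4$. These states form an open set. They enter (11) after a short time, during which the right side of (5) is bounded.

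*A compact invariant set.* Let
$$J(t)=\int_{t-1}^t0.9^{\,t-s}\|\dot v(s)\|_M^2\,ds,\qquad \Phi(v)=-\frac{\theta}{2k_v^2}\sum_k\log(1-v_k^2).$$
By Lemma 3, $M\dot v+\nabla\Phi-(M-I)\dot v^-$ is bounded uniformly over the data (11). Since $\|E\|<0.9$, taking squared $M^{-1}$-norms gives
$$\|\dot v\|_M^2+2\dot\Phi+\|\nabla\Phi\|_{M^{-1}}^2\le0.9\|\dot v^-\|_M^2+C,$$
where $C$ may now depend on the fixed parameters. Since $\Phi\le\|\nabla\Phi\|$,
$$\frac d{dt}(J+2\Phi)\le-c(J+2\Phi)+C. \tag{14}$$
The initial value of $\Phi$ is bounded on (11). So for a sufficiently large $\Lambda$, the bound $J(0)\le\Lambda$ implies $J(T)\le\Lambda$.

*Proof of (a).* A periodic solution persists when a multiple of its period is added to the delay. This is the reappearance principle studied by Yanchuk and Perlikowski [12]. We include it in a fixed-point problem.

Let $\mathcal K$ consist of the triples $(\phi,X,\theta)$ that satisfy (11), $J(0)\le\Lambda$, and
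$$\frac{L}{1+11m/\epsilon}\le\theta\le\frac{L}{1+5m/\epsilon}.$$
For large $m$, all these $\theta$ are small enough. The set $\mathcal K$ is convex. It is compact in the uniform topology, by Arzelà–Ascoli and weak lower semicontinuity of $J$. The map
$$(\phi,X,\theta)\mapsto\big(\phi',\,X',\,L/(1+mT)\big)$$
sends $\mathcal K$ into itself.

This map is continuous. On each unit interval, $(x,\pi)$ solves a locally Lipschitz ordinary differential equation with $v=Ev^-+M^{-1}\pi$, in which no derivative of $v^-$ appears. Moreover, $T$ is the first time after 2 at which $x_1=1/4$, and that crossing is transversal.

Schauder's theorem, that a continuous self-map of a nonempty compact convex subset of a Banach space has a fixed point, now applies. It gives a solution with delay $\theta$ and physical period $\theta T$, where $L=\theta+m\theta T$. The same function solves the loop with delay $L$.

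By periodicity, $\dot v(t)=\sum_{k\ge0}E^kM^{-1}\dot\pi(t-k)$. This is continuous by (5), so the initial estimate is admissible. Finally $\theta T\le L/m$, and (13) gives the stated means. ∎

**Remark 1 (Adaptive term).** Part (b) also covers some tunings of the full law of [6] in its continuous form, where $\|\Delta u\|\le\rho=\hat\beta_0+\hat\beta_1\|D\|\|\xi\|+\zeta$. Fix $L$. While $\rho\le1$, Lemma 3 and (14) bound the barrier gains independently of the tuning. The adaptive laws then give $\hat\beta_k\le\max\{\hat\beta_k(0),C/\nu_k\}$. They also keep $\zeta$ at most the larger of its initial value and its forcing constant. Hence $\rho<1$ for all time if the leakages $\nu_k$ are large, and the initial gains and the forcing constant are small. These thresholds depend on $L$. Nothing is claimed for other tunings.

## V. Closed-Loop Accuracy

Return to the general robot (1). Choose $\mu$ with $M(q)\le\mu\bar M$ for all $q$, for example $\mu=\psi_2/\min_i\bar m_i$. Recall that $\bar k_{vi}$ is the steady-state velocity bound.

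**Theorem 2.** Let Assumptions 1 and 2 hold, together with one of the following:

(i) $r>1$;

(ii) $r=1$ and $\kappa>8\mu\max_i\bar k_{vi}^2$;

(iii) $r=1$ and $n=1$.

Then there are $L_0,C>0$ such that, for all $L\le L_0$ and all admissible data,
$$\limsup_{t\to\infty}\big(\|\sigma\|+\|e\|+\|\dot e\|\big)\le CL.$$
If $q^d$ is constant and $H$ does not depend on $t$, the upper limit is zero.

*Proof.* All constants are independent of $L\le L_0$ and of the initial data.

*Step 1: an acceleration estimate.* Put $a=\ddot e$ and $F=\bar M(P+Q)$. The constraints bound $q$ and $\dot q$. Thus $M-M_L=O(L)$, and for $t\ge L$,
$$Ma+F=(M_L-\bar M)a_L+O(1). \tag{15}$$
The matrix $I-M^{-1}\bar M$ is self-adjoint for the $M$-inner product, so its $M$-norm is at most $\eta_0$. Fix $\eta\in(\eta_0,1)$. For small $L_0$,
$$\|(M_L-\bar M)y\|_{M^{-1}}\le\eta\|y\|_{M_L}\quad\text{for all }y. \tag{16}$$
Let $J=\int_{t-L}^t\eta^{(t-s)/L}\|a(s)\|_{M(q(s))}^2ds$ and $\lambda=L^{-1}\log(1/\eta)$. Taking squared $M^{-1}$-norms in (15), and using $\eta^2<\eta$, gives
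$$\dot J\le-\lambda J-2a^TF-\mu^{-1}\sum_i\bar m_i(P_i+Q_i)^2+C. \tag{17}$$

*Step 2: uniform margins in cases (i) and (ii).* Inequality (17) controls only $P+Q$, and the two barriers may cancel. To separate them, choose $\gamma_i>\bar k_{vi}$. In case (ii), choose it so that $\kappa>4\mu\bar k_{vi}(\bar k_{vi}+\gamma_i)$. Define
$$W_i=(\dot e_i+\gamma_iz_i)P_i,\qquad V=J+2\sum_i\bar m_i(\Psi_i+W_i).$$
We work at late times, when $k_{vi}-\bar k_{vi}$ and $|\dot k_{pi}|$ are small. Then $c|P_i|-C\le W_i\le C|P_i|$.

With $P_i'=\partial P_i/\partial e_i$, we have $\dot P_i=P_i'(\dot e_i-z_i\dot k_{pi})+O(|P_i|)$. The acceleration terms in $\dot V$ cancel, leaving
$$\dot V\le-\lambda J-\sum_i\bar m_i\mathcal D_i+C(1+\|P\|+\|Q\|),$$
$$\mathcal D_i=\mu^{-1}(P_i+Q_i)^2-2(\dot e_i+\gamma_iz_i)(\dot e_i-z_i\dot k_{pi})P_i'.$$

Drop the index. We claim that $\mathcal D/(|P|+|Q|)\to\infty$ uniformly as $|P|+|Q|\to\infty$. It suffices to check this along subsequences. If $P$ is bounded, so is $P'$, and the claim is immediate.

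Otherwise, by symmetry, let $P\to+\infty$. Then $z\to1$ and $P'/P\to\infty$. Also $P'/P^2$ tends to $0$ in case (i) and to $2/\kappa$ in case (ii). There are two possibilities.

- If $\dot e\ge-\bar k_v/2$, then $Q\ge-C$, so $(P+Q)^2=(1+o(1))(P+|Q|)^2$. The subtracted term in $\mathcal D$ is eventually at most $(\mu^{-1}-c)P^2$, by the choice of $\gamma$.
- If $\dot e<-\bar k_v/2$, then eventually $\dot e+\gamma z\ge c$ and $\dot e-z\dot k_p\le-c$. Thus $\mathcal D\ge\mu^{-1}(P+Q)^2+cP'$, while $|P|+|Q|\le2P+|P+Q|$.

The claim follows in both. Consequently,
$$\dot V\le-\lambda J-\|P\|-\|Q\|+C\le-cV+C.$$
So $P$ and all $\Psi_i$, and hence $Q$, have ultimate bounds independent of the data and of $L$.

*Step 3: uniform margins in case (iii).* It is enough to bound $P$ uniformly at late times, because Step 2 then needs only its bounded-$P$ alternative.

Write $v=\dot e$. A *window* is a late time interval of fixed length $h$, chosen so that $z$ changes by at most $1/4$ on it. Throughout any window, either $z\ge-1/2$ or $z\le1/2$. By symmetry assume the former, so that $P\ge-C$.

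For small $L_0$, the coefficient $(M_L-\bar M)/M$ has modulus at most $\eta$ and a bounded derivative. Divide (15) by $M$ and integrate by parts. On any subinterval $[s,t]$ where $Q\ge-C$, this gives
$$v(t)-v(s)+c\int_s^t|P|\le\eta|v_L(t)-v_L(s)|+C(t-s). \tag{18}$$

Call $\delta>0$ *good* if every sufficiently late window contains at most a fixed number of nonoverlapping intervals with $|v(t)-v(s)|\ge\delta$, uniformly in the data and in $L$. Every $\delta>2\sup k_v$ is good. Suppose that $\delta$ is good, and put $d=(1-\eta)\delta/6$.

A late rise of $v$ by at least $\eta\delta+2d$ contains a subinterval on which $v\ge-k_v+d/2$ and $v$ rises by at least $\eta\delta+d$. By (18), either that subinterval has length at least $d/C$, or $v_L$ changes by at least $\delta$ across it. So a window contains boundedly many such rises.

Now consider nonoverlapping falls of size at least $\eta\delta+3d$. All but boundedly many of the gaps between them have net rise less than $\eta\delta+2d$. A fall followed by such a gap lowers $v$ by at least $d$. Since $v$ is bounded, the number of falls is bounded. Thus $\eta\delta+3d=(1+\eta)\delta/2$ is good. By iteration, every positive number is good.

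Take $\delta=\bar k_v/4$ and a window ending with $z\ge3/4$. On it, $x=k_p-e$ satisfies $P\ge c/x$. Split the window into boundedly many intervals, on each of which $v$ stays within $\delta$ of its initial value. Each interval is of one of two kinds.

- If $v\ge-3\bar k_v/4$ throughout, then (18) gives $\int dt/x\le C$. So $\log x$ varies by at most $C$.
- Otherwise $v\le-\bar k_v/4$ throughout, and $\dot x\ge c$.

The longest interval has length at least $c$. Whichever its kind, it contains a time at which $x\ge c$. From then to the end of the window, $\log x$ decreases by at most $C$. This bounds $P$ at the end of every late window.

*Step 4: accuracy.* With $P$ and $Q$ ultimately bounded, (15) and (16) give $\limsup\|a\|\le C$. Put $Y=(M-\bar M)u+H$. Equations (1)–(2) give the identity
$$M\sigma=(M_L-\bar M)\sigma_L+Y_L-Y.$$
The uniform margins imply $\limsup\|\dot Y\|\le C$. By (16),
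$$\limsup\|\sigma\|\le CL\limsup\|\dot Y\|\le CL. \tag{19}$$

Each joint obeys $\ddot e=-\bar P(e)-\bar Q(\dot e)+\sigma+o(1)$, where $\bar P,\bar Q$ use the steady-state bounds. On the compact range just obtained, $\bar P(e)/e$ and $\bar Q(\dot e)/\dot e$ lie between positive constants. For small $\chi>0$, the function
$$S=\tfrac12\dot e^2+\int_0^e\bar P+\chi e\dot e$$
is therefore comparable to $e^2+\dot e^2$ and satisfies $\dot S\le-cS+C\sigma^2+o(1)$. Hence
$$\limsup(\|e\|+\|\dot e\|+\|a\|)\le C\limsup\|\sigma\|. \tag{20}$$
This proves the first assertion.

If $q^d$ is constant and $H$ is autonomous, then $\|\dot Y\|\le C(\|\dot e\|+\|a\|)+o(1)$. Now (19) and (20) give $\limsup\|\sigma\|\le CL\limsup\|\sigma\|$. Choosing $L_0$ with $CL_0<1$ finishes the proof. ∎

**Remark 2 (Choice of the position barrier).** For the inertia in (3) one may take $\mu=8.2$. Thus the same robot has $\Sigma(L)=\infty$ for all $L$ when $\kappa\le\epsilon^5k_v^2$, and $\Sigma(L)=0$ for small $L$ when $\kappa\ge66k_v^2$. The quadratic dependence on the velocity bound in (ii) is therefore of the right order. Any $r>1$ removes the gain condition altogether.

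**Remark 3 (Scope).** Each periodic solution in Theorem 1 has bounded torque. The theorem excludes a common ultimate bound, and does not exhibit a single unbounded trajectory. The results concern continuous time without actuator saturation. They make no claim about the parameter values used in the experiments of [6].

## VI. Conclusions

With separate logarithmic position and velocity barriers, the standard TDE condition and a short delay do not guarantee global accuracy of the fixed-gain loop. Two coupled joints with a weak position barrier can chatter at arbitrarily high frequency and torque while respecting every constraint. Under the stated assumptions, a single joint, a sufficiently large position gain, or any position exponent above one restores global $O(L)$ accuracy for short delays. The exact threshold for $\kappa/k_v^2$ and the behaviour of the adaptive law under arbitrary tuning remain open.
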